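# A Sharp Threshold for the Existence of Maximum Likelihood Estimators for the Truncated Multivariate Normal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many observations are needed before the score equations of a truncated multivariate normal distribution have a solution. Any set of coordinates may be one-sided truncated, and the dispersion matrix $\Sigma$ is an arbitrary well-conditioned matrix. When the sample size $n$ is proportional to the dimension $d$, we obtain an explicit critical value of $n/d$ from the spectrum of $I-\Sigma^{-1}\Lambda$, where $\Lambda$ is the covariance matrix after truncation. Below this value the maximum likelihood estimator fails to exist with probability tending to one. Above it, provided that this spectrum has no upper outliers, the estimator exists with probability exponentially close to one, and we give its asymptotic form in operator norm. For independent half-normal coordinates the critical sample size is $d/(\sqrt{\pi/2}-1)^2\approx15.58\,d$.

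## 1 Introduction

Normal distributions with one-sided truncation are standard models for selected and limited data [1, 11], yet their likelihood function need not have a maximum. For univariate data truncated below at zero, the score equations are solvable exactly when the sample standard deviation is smaller than the sample mean; see del Castillo [13] and Hegde and Dahiya [14]. Levine, Richards, and Su [16] proved that the multivariate family is also non-steep, and left open the problem of deciding when its score equations can be solved. Their necessary condition holds whenever the sample covariance matrix is non-singular, so it does not tell us whether non-existence is exceptional or typical. We answer that question in high dimensions.

Sharp existence thresholds are known in binary regression, where Candès and Sur [9] located the point at which the data cease to be linearly separable. The mechanism here is different. For $n>d$ the sufficient statistic lies almost surely in the interior of its convex support, and failure is caused by non-steepness alone. Guarantees for learning truncated normal distributions, such as those of Daskalakis, *et al.* [12] and Liu, *et al.* [17], use at least of order $d^2$ observations. Closer to our work are the non-rigorous mean-field formulas for the inverse Ising problem [3, 19], which express the fitted interactions through the inverse sample covariance matrix.

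Section 2 concerns the map from moments to parameters. We show that its departure from the untruncated formula has a Hessian of a simple tensor-product form.

In Section 3 we deduce our main results. Let $t_1\ge\dots\ge t_d$ be the eigenvalues of $I-\Sigma^{-1}\Lambda$; these are the proportions of variance removed by truncation. Suppose that their empirical distribution converges and that $t_1$ is not an outlier. Then the transition from non-existence to existence occurs at

$$
n\sim\max\Big\{d,\ \inf_{t_1<r<1}\ \frac r{1-r}\sum_{i=1}^d\frac{t_i}{r-t_i}\Big\}.
$$

Above the transition we have, in operator norm,

$$
\widehat\Sigma^{-1}=\Sigma^{-1}+S^{-1}-\Lambda^{-1}+R+o_P(1),
$$

where $S$ is the sample covariance matrix and $R$ is a non-random positive semidefinite matrix of bounded trace. Section 4 evaluates the threshold for independent truncated components, Section 5 records what remains open, and the proofs are collected in Section 6.

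## 2 Smoothness properties of the mean parametrization

We write $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of a vector, matrix, tensor, or linear map. The operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the Schatten norm. For a symmetric matrix $A$, the operator $H\mapsto AHA$ is denoted by $A\otimes A$. Constants $c,C>0$ do not depend on $d$ or $n$.

Fix $\mathcal I\subseteq\{1,\dots,d\}$ and let $D=\{x\in\mathbb R^d:x_i>0\text{ for }i\in\mathcal I\}$. The distribution $N_d(\mu,\Sigma)$ truncated to $D$ has density

$$
p_{\theta,K}(x)\propto\exp(\theta'x-\tfrac12x'Kx)\,1_D(x),\qquad K=\Sigma^{-1}\succ0,\quad\theta=\Sigma^{-1}\mu .
$$

Let $\tau=(m,V)$ consist of its mean and covariance matrix. As in every minimal exponential family, $(\theta,K)\mapsto\tau$ is a diffeomorphism onto an open set $\mathcal M$, the *domain of means*. We regard $K$ as a function of $\tau$, and write $\mathrm E$ for expectation with respect to $X\sim p_{\theta,K}$. For $L\ge1$, put

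$$
\mathcal M_L=\{\tau\in\mathcal M:\ L^{-1}I\preceq K\preceq LI,\ \ m_i\ge L^{-1}\text{ for }i\in\mathcal I\}.
$$

For a function $g$, let $g^\perp$ be the residual of its least-squares regression on the affine functions of $X$. Define

$$
\mathcal G(g)=\mathrm E[g^\perp(X)(X-m)(X-m)'],\qquad N(g)=\big(\mathrm E\|\nabla^2g(X)\|_4^4\big)^{1/4}.
$$

The first result says that if $g$ has a small Hessian, then $g^\perp$ is nearly uncorrelated with the square of every linear function. Its proof uses the product structure of $D$.

**Proposition 2.1.** *For each $L$ and $\varepsilon>0$ there is $\eta>0$, independent of $d$, with the following property. If $\tau\in\mathcal M_L$ and $g$ is a polynomial with $\operatorname{Var}g\le1$ and $N(g)\le\eta$, then $\|\mathcal G(g)\|\le\varepsilon$.*

Without truncation, $K=V^{-1}$. We therefore study

$$
U(\tau)=K(\tau)-V^{-1}.
$$

For $v\in\mathbb R^d$, put $\Gamma_v(\tau)=\mathrm E[(v'\widetilde X)\widetilde X\widetilde X']$, where $\widetilde X=V^{-1}(X-m)$. Derivatives in the next theorem are with respect to $\tau$, and $\oplus$ refers to the splitting $\tau=(m,V)$.

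**Theorem 2.2.** *Fix $L$. Uniformly in $\tau\in\mathcal M_L$ and in unit vectors $v$,*

(i) $|\nabla(Uv)|+|\Gamma_v|+|\nabla\Gamma_v|\le C$;

(ii) $\big\|\nabla^2(v'Uv)-0\oplus(\Gamma_v\otimes\Gamma_v)\big\|_1=o(d)$ *as $d\to\infty$.*

The covariance operator of the sample moments has norm of order $1/n$. Thus part (ii) is the precision needed to compute the bias of the estimator when $n$ is proportional to $d$. The proofs are given in subsections 6.2 and 6.3.

## 3 Maximum likelihood estimation

Let $x_1,\dots,x_n$ be a random sample from $N_d(\mu,\Sigma)$ truncated to $D$. Denote the mean and covariance matrix of this distribution by $\tau_0=(\nu,\Lambda)$. We consider sequences of models, with $d\to\infty$, such that for a fixed $M$,

$$
\tau_0\in\mathcal M_M,\qquad n/d\to\alpha\in(1,\infty).\tag{3.1}
$$

Thus $\Sigma$ is well conditioned, and the means stay away from the truncation points. No sparsity or weak dependence is assumed, and the normal probability of $D$ may be exponentially small.

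Let $\bar x$ be the sample mean and $S=n^{-1}\sum_j(x_j-\bar x)(x_j-\bar x)'$. We say that the estimator $(\widehat\mu,\widehat\Sigma)$ *exists* if the likelihood has a maximum over $\mu\in\mathbb R^d$ and $\Sigma\succ0$. The log-likelihood is strictly concave in $(\theta,K)$, and the score equations are the moment equations [16]. Hence

$$
(\widehat\mu,\widehat\Sigma)\text{ exists}\iff\text{the score equations have a solution}\iff(\bar x,S)\in\mathcal M .
$$

Put $B=\Lambda^{-1}-\Sigma^{-1}=-U(\tau_0)$. This matrix is positive semidefinite by the Brascamp–Lieb inequality [7]. The next two theorems show that existence is governed by the sign of $S^{-1}-B$.

**Theorem 3.1.** *Assume (3.1), and suppose that $\mathbb P(S^{-1}-B\succeq c_0I)\to1$ for some $c_0>0$. Then, for large $n$, the estimator exists with probability at least $1-e^{-cn}$. Further, there are non-random matrices $R\succeq0$ with $\operatorname{tr}R\le C$ such that*

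$$
\|\widehat\Sigma^{-1}-(S^{-1}-B)-R\|\to0\quad\text{in probability.}
$$

**Theorem 3.2.** *Assume (3.1). Suppose that for some $c_0>0$, with probability tending to one, $S^{-1}-B$ has at least $c_0d$ eigenvalues below $-c_0$. Then the probability that the estimator exists tends to zero.*

The eigenvalues $t_1\ge\dots\ge t_d$ of $B\Lambda=I-\Sigma^{-1}\Lambda$ lie in $[0,1-c]$, since $\Lambda\succeq cI$ by Lemma 6.3. We can now state the main result.

**Theorem 3.3.** *Assume (3.1), and suppose that the empirical distribution of $t_1,\dots,t_d$ converges weakly to $\rho$. Let $t_+=\max\operatorname{supp}\rho$ and*

$$
\alpha_*=\inf_{t_+<r<1}\ \frac r{1-r}\int\frac t{r-t}\,\mathrm d\rho(t).
$$

(i) *If $\alpha<\alpha_*$, then the probability that the estimator exists tends to zero.*

(ii) *If $\alpha>\alpha_*$ and $t_1\to t_+$, then the conclusions of Theorem 3.1 hold. In particular, the estimator exists with probability at least $1-e^{-cn}$ for large $n$.*

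**Remark 3.4.** On the orthant, $\exp(\theta'x-\frac12x'Kx)$ is integrable for every strictly copositive $K$. Such matrices may be indefinite, so the full canonical parameter space is larger than the one described in [16]. These additional parameters correspond to no pair $(\mu,\Sigma)$ with $\Sigma\succ0$, and they play no role here.

The proofs for this section are given in subsections 6.4–6.6.

## 4 The case of independent truncated components

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\lambda=\phi/\Phi$.

**Corollary 4.1.** *Assume (3.1) and $|\mathcal I|/d\to p\in(0,1]$. Suppose that the block of $\Sigma$ indexed by $\mathcal I$ is diagonal, and that $\mu_i/\sqrt{\Sigma_{ii}}$ equals a fixed number $z$ for all $i\in\mathcal I$. Then the probability that the estimator exists tends to zero if $\alpha<\alpha_*$ and to one if $\alpha>\alpha_*$, where*

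$$
\alpha_*=\frac{p\,t}{(1-\sqrt t)^2},\qquad t=\lambda(z)\big(z+\lambda(z)\big).
$$

When every coordinate is truncated, the values are approximately as follows.

| $z$ | $1$ | $0$ | $-1$ | $-2$ |
|---|---|---|---|---|
| $\alpha_*$ | $2.42$ | $15.58$ | $72.5$ | $256$ |

For $z=0$ we have $t=2/\pi$. So, for a correctly specified half-normal model of large dimension, the score equations typically have no solution even with fifteen observations per coordinate.

## 5 Concluding remarks

We have shown that non-steepness produces a phase transition at a sample size proportional to the dimension, and we have located that transition.

Two questions remain. First, when $t_1$ is an outlier, Theorem 3.1 and Theorem 3.3(i) still apply, but there may be a gap between them. We expect the threshold in that case to involve the matrix $R$. Second, our results say nothing about the width of the critical window at $\alpha=\alpha_*$.

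## 6 Proofs

### 6.1 Preliminary lemmas

We use the following known facts.

- The density $p_{\theta,K}$ satisfies $V\preceq K^{-1}$ and the Poincaré inequality $\operatorname{Var}f\le\|K^{-1}\|\,\mathrm E|\nabla f|^2$ [7].
- It is the image of the standard normal distribution under a $\|K^{-1}\|^{1/2}$-Lipschitz map [8].
- Every log-concave distribution on $\mathbb R^d$, $d\ge2$, with covariance matrix $V$ has Poincaré constant at most $C\|V\|\log d$ [15].

Write $q_A(x)=(x-m)'A(x-m)$ for symmetric $A$. If the Poincaré constant is bounded, then $b'(X-m)+q_A(X)$, once centered, has $L^p$ norm at most $C_p(|b|+|A|)$.

Let $\kappa_k$ be the $k$th cumulant tensor of $X$. Square brackets denote contraction. The first lemma is the elementary direction of the relation between cumulants and Poincaré constants used in recent work on the Kannan–Lovász–Simonovits conjecture; see [6].

**Lemma 6.1.** *Let $X$ have Poincaré constant $L$. For a symmetric $k$-tensor $T$, $k\ge1$, define the Appell polynomial*

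$$
a_T(x)=\big\langle T,\nabla_z^k(e^{z'x}/\mathrm Ee^{z'X})|_{z=0}\big\rangle .
$$

*Then $\mathrm Ea_T=0$ and $\mathrm Ea_T^2\le(k!)^2L^k|T|^2$. For $f\in L^2$, the joint cumulant tensor with $k$ copies of $X$ satisfies $\langle T,\kappa(f,X,\dots,X)\rangle=\mathrm E[fa_T]$. Consequently,*

$$
|\kappa(f,X,\dots,X)|\le k!\,L^{k/2}(\operatorname{Var}f)^{1/2},\qquad|\kappa_k[v]|\le C_kL^{k/2}|v|,\qquad|\kappa_k|\le C_kL^{k/2}\sqrt d,
$$

*the last two bounds holding for $k\ge2$.*

*Proof.* The two identities follow by differentiating $\mathrm E[fe^{z'X}]/\mathrm Ee^{z'X}$. Since $\partial_ia_T=k\,a_{T[e_i]}$, we have $\mathrm Ea_T^2\le Lk^2\sum_i\mathrm Ea_{T[e_i]}^2$, and induction gives the variance bound. The rest follows from the Cauchy–Schwarz inequality, taking $f=v'X$ for the last two bounds. ∎

The next lemma is a fourth-moment form of the matrix Poincaré inequality; cf. [2].

**Lemma 6.2.** *Let $X$ have Poincaré constant $L$. Let $H(X)$ be a centered rectangular matrix whose entries are polynomials or Lipschitz functions. Put $R_1=\sum_i\partial_iH\,\partial_iH'$ and $R_2=\sum_i\partial_iH'\,\partial_iH$. Then*

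$$
\mathrm E\|H\|_4^4\le CL^2\,\mathrm E(|R_1|^2+|R_2|^2).
$$

*Proof.* We have $\mathrm E\|H\|_4^4=|\mathrm EHH'|^2+\mathrm E|HH'-\mathrm EHH'|^2$. The Poincaré inequality gives $0\preceq\mathrm EHH'\preceq L\,\mathrm ER_1$. It also bounds the second term by

$$
4L\,\mathrm E\operatorname{tr}(H'HR_2)\le4L(\mathrm E\|H\|_4^4)^{1/2}(\mathrm E|R_2|^2)^{1/2}.
$$

Solving the resulting quadratic inequality proves the lemma. ∎

We next introduce the Hubbard–Stratonovich decomposition, in the form used in [5]. Suppose that $K\preceq I$, as can be arranged by a dilation. Put $W=I-K$ and

$$
Y=\theta+WX+W^{1/2}Z,\tag{6.1}
$$

where $Z$ is standard normal and independent of $X$. Given $Y=y$, the density of $X$ is proportional to $\exp(y'x-|x|^2/2)1_D(x)$. Hence the coordinates of $X$ are conditionally independent.

Let $\sigma_i^2=\operatorname{Var}(X_i\mid Y)\in(0,1]$. For $i\notin\mathcal I$ this equals one. For $i\in\mathcal I$ the conditional mean is $e(Y_i)$, where $e(y)=y+\lambda(y)$, and $\sigma_i^2=e'(Y_i)$, where $e'=1-\lambda e$.

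**Lemma 6.3.** *Suppose that $0\prec K\preceq LI$, $V\preceq LI$, and $m_i\ge1/L$ for $i\in\mathcal I$. Then, with $c$ depending only on $L$,*

$$
\operatorname{Var}\big(b'(X-m)+q_A(X)\big)\ge c(|b|^2+|A|^2).
$$

*Moreover, after dilation by $\sqrt L$, we have $\mathrm E\sigma_i^2\sigma_j^2\ge c$ for all $i,j$.*

*Proof.* Dilate by $\sqrt L$. Then $\operatorname{Var}Y_i\le C$. The function $e$ is increasing and 1-Lipschitz, and it vanishes at $-\infty$. If $i\in\mathcal I$ and $\mathrm EY_i=-a<0$, then

$$
c\le m_i=\mathrm Ee(Y_i)\le e(-a/2)+\mathrm E(Y_i+a/2)_+\le e(-a/2)+C/a .
$$

Hence $\mathrm EY_i\ge-C$. The function $e'$ is positive and continuous, and tends to one at $+\infty$. By Chebyshev's inequality, $\sigma_i^2\ge c$ with probability at least $3/4$. This proves the last assertion.

Put $\xi=X-\mathrm E[X|Y]$ and $\beta=b+2A(\mathrm E[X|Y]-m)$. Given $Y$, the polynomial $f=b'(X-m)+q_A$ equals a constant plus

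$$
\sum_i(\beta_i\xi_i+A_{ii}\xi_i^2)+2\sum_{i<j}A_{ij}\xi_i\xi_j,
$$

and these terms are conditionally uncorrelated.

A standardized log-concave variable $\xi_0$ has density at most one and lies in $[-2,2]$ with probability at least $3/4$. If $a_1^2+a_2^2=1$, then $a_1x+a_2x^2$ is within $\varepsilon$ of a given value only on a subset of $[-2,2]$ of measure $O(\sqrt\varepsilon)$. Hence $\operatorname{Var}(a_1\xi_0+a_2\xi_0^2)\ge c$. It follows that

$$
\operatorname{Var}f\ge c\,\mathrm E\Big[\sum_i\sigma_i^2\beta_i^2+\sum_{i,j}\sigma_i^2\sigma_j^2A_{ij}^2\Big].
$$

Thus $|A|^2\le C\operatorname{Var}f$. Finally, $c|b|^2\le\mathrm E\sum_i\sigma_i^2b_i^2\le2\,\mathrm E\sum_i\sigma_i^2\beta_i^2+C|A|^2\le C\operatorname{Var}f$. ∎

Let $F$ be the covariance operator of $\big(X-m,(X-m)(X-m)'\big)$. Then

$$
F=F_0+\mathcal K,\qquad F_0=V\oplus2(V\otimes V),\qquad\mathcal K(b,A)=\big(\kappa_3[A],\ \kappa_3[b]+\kappa_4[A]\big).
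$$

By Lemmas 6.1 and 6.3, on $\mathcal M_L$ we have $cI\preceq V\preceq CI$, $cI\preceq F\preceq CI$, and $|\mathcal K|\le C\sqrt d$. A parameter variation whose score function is $b'(x-m)+q_A(x)$, up to a constant, satisfies

$$
\dot\tau=F(b,A),\qquad\dot K=-2A.\tag{6.2}
$$

**Lemma 6.4.** *There is $r_0=r_0(L)>0$ such that every point within distance $r_0$ of $\mathcal M_L$ belongs to $\mathcal M_{2L}$.*

*Proof.* Follow a segment at unit speed from a point of $\mathcal M_L$. While it stays in $\mathcal M_{2L}$, (6.2) shows that $|\dot K|\le C$ and that $\dot\theta=b-2Am$ is bounded on bounded time intervals. The parameters therefore converge at the exit time, and the limit of $K$ is positive definite. Since $\mathcal M$ is open, the segment can exit only when one of the inequalities defining $\mathcal M_{2L}$ becomes an equality. This takes time at least $c(L)$. ∎

Define the compact convex set

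$$
\mathcal C_L=\{(m,V):\ |m-\nu|\le L,\ \ m_i\ge L^{-1}\ (i\in\mathcal I),\ \ L^{-1}I\preceq V\preceq LI\}.
$$

Also put $S_\circ=n^{-1}\sum_j(x_j-\nu)(x_j-\nu)'=S+(\bar x-\nu)(\bar x-\nu)'$. Expectation over the sample is denoted by $\mathbb E$.

**Lemma 6.5.** *Under (3.1), the sample can be realized as a function of a standard normal vector $Z\in\mathbb R^{nd}$ so that the following holds for large $n$. There are a constant $L_0$ and a $Cn^{-1/2}$-Lipschitz map $\hat\tau=(\hat m,\hat S):\mathbb R^{nd}\to\mathcal C_{L_0}$ such that $\hat\tau(Z)=(\bar x,S)$ with probability at least $1-e^{-cn}$. Moreover, $|\mathbb E\hat\tau-\tau_0|\le Cn^{-1/2}$.*

*Proof.* By [8], the $n\times d$ matrix $\mathbf X$ with rows $(x_j-\nu)'$ is a $C$-Lipschitz function of $Z$. Standard subgaussian bounds give $\|\mathbf X\|\le C_1\sqrt n$ and $\max_i|\bar x_i-\nu_i|\le1/(2M)$ with probability at least $1-e^{-cn}$.

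For a unit vector $w$, the entries of $\mathbf Xw$ are independent and log-concave with variance at least $c$. So $\mathbf Xw$ has density at most $C^n$. The conditions $w'Sw\le4\varepsilon^2$ and $|\mathbf Xw|\le C_1\sqrt n$ confine it to a cylinder of volume at most $C^n\varepsilon^{n-1}$. A union bound over an $\varepsilon/C_1$-net of the sphere gives

$$
\mathbb P\big(\lambda_{\min}(S)\le\varepsilon^2,\ \|\mathbf X\|\le C_1\sqrt n\big)\le C^n\varepsilon^{n-1-d}.
$$

This is at most $e^{-n}$ for small fixed $\varepsilon$, because $\alpha>1$.

On the resulting event, $(\bar x,S)$ lies in some $\mathcal C_{L_0}$ and is a $Cn^{-1/2}$-Lipschitz function of $Z$. Extend it by Kirszbraun's theorem and project onto $\mathcal C_{L_0}$. The last assertion follows from $\mathbb E(\bar x,S)=(\nu,(1-1/n)\Lambda)$. ∎

### 6.2 Proof of Proposition 2.1

Dilate so that $c_1I\preceq K\preceq I$, and use (6.1). Define

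$$
\bar g(y)=\mathrm E[g(X)\mid Y=y],\qquad Pg(x)=\mathrm E\,\bar g(\theta+Wx+W^{1/2}Z).
$$

Then $P$ is a positive semidefinite self-adjoint Markov operator. Its Dirichlet form is

$$
\mathcal E(f,g)=\mathrm E[f\,(g-Pg)]=\mathrm E\operatorname{Cov}(f,g\mid Y).
$$

All functions below are $C^2$, with derivatives of polynomial growth.

*Step 1: a coupling.* Given $Y$, write $X_i=\psi_i(Y_i,u_i)$, where the $u_i$ are independent and uniform on $(0,1)$. For $i\notin\mathcal I$ take $\psi_i(y,u)=y+\Phi^{-1}(u)$. For $i\in\mathcal I$ define $\psi=\psi_i$ by $\Phi(y-\psi)=u\Phi(y)$. Differentiating in $y$ and using $\lambda'=-\lambda e$, we obtain

$$
1-\psi'=\omega:=\frac{\lambda(y)}{\lambda(y-\psi)}\in(0,1],\qquad\psi''=\omega\,[e(y)-\omega\,e(y-\psi)]\in[0,\omega\,e(y)].
$$

The average of $\omega$ over $u$ is $1-e'(y)=\lambda(y)e(y)$, and $\lambda e^3$ is bounded. Hence, for every $i$,

$$
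0\le\psi_i'\le1,\qquad\mathrm E\psi_i'=\mathrm E\sigma_i^2\ge c,\qquad\mathrm E[(\psi_i'')^2\mid Y]\le C.\tag{6.3}
$$

In particular, $P$ multiplies Lipschitz constants by at most $\|W\|\le1-c_1$. Lipschitz functions are dense in $L^2$, so the spectral theorem shows that $P$ has norm at most $1-c_1$ on centered functions.

*Step 2: an iteration.* Let $\Pi g$ be obtained from $g$ by subtracting an affine function so that $\mathrm E\,\Pi g=0$ and $\mathcal E(x_i,\Pi g)=0$ for all $i$. This is an orthogonal projection for $\mathcal E$. Put $g_0=\Pi g$ and $g_{j+1}=\Pi Pg_j$. Then $\mathcal E(g_{j+1},g_{j+1})\le(1-c_1)^2\mathcal E(g_j,g_j)$, so

$$
\operatorname{Var}g_k\le c_1^{-1}(1-c_1)^{2k}.\tag{6.4}
$$

Each $(1-P)g_j$ is orthogonal in $L^2$ to the affine functions, and it differs from $g_j-g_{j+1}$ by an affine function. Therefore

$$
g^\perp=\sum_{j<k}(1-P)g_j+g_k^\perp.\tag{6.5}
$$

*Step 3: growth of the Hessians.* Since $\partial_i\bar g_j=\operatorname{Cov}(X_i,g_j\mid Y)$, we have

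$$
0=\mathcal E(x_i,g_j)=\mathrm E\,\partial_i\bar g_j(Y)=\mathrm E[\psi_i'\,\partial_ig_j(X)].
$$

By (6.3), $|\mathrm E\partial_ig_j|\le C\,\mathrm E|\partial_ig_j-\mathrm E\partial_ig_j|$. The scalar case of Lemma 6.2 then gives

$$
\sum_i\mathrm E(\partial_ig_j)^4\le C\sum_i\mathrm E|(\nabla^2g_j)e_i|^4\le CN(g_j)^4 .
$$

With $\Psi=\operatorname{diag}(\psi_i')$, the chain rule gives

$$
\nabla^2\bar g_j=\mathrm E\big[\Psi(\nabla^2g_j)\Psi+\operatorname{diag}(\psi_i''\,\partial_ig_j)\ \big|\ Y\big].
$$

By (6.3) and the conditional Cauchy–Schwarz inequality, $N(\bar g_j)\le CN(g_j)$, where $N(\bar g_j)$ is computed under the law of $Y$. Jensen's inequality gives $N(g_{j+1})=N(Pg_j)\le N(\bar g_j)$. Hence $N(\bar g_j)\le C^{j+1}N(g)$.

*Step 4: conclusion.* Let $\ell(x)=w'(x-m)$ with $|w|=1$. Derivatives of $\bar g_j$ are conditional cumulants, so

$$
\mathcal E(\ell^2,g_j)=\mathrm E\big[w'(\nabla^2\bar g_j)w+2\bar\ell\;w'\nabla\bar g_j\big].
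$$

The variable $w'\nabla\bar g_j(Y)$ is centered, and $Y$ has a bounded Poincaré constant by (6.1). Thus $|\mathcal E(\ell^2,g_j)|\le CN(\bar g_j)$. By (6.4) and (6.5),

$$
|w'\mathcal G(g)w|=|\mathrm E[g^\perp\ell^2]|\le C^{k+1}N(g)+C(1-c_1)^k .
$$

Choose first $k$ and then $\eta$. ∎

### 6.3 Proof of Theorem 2.2

Fix $\tau\in\mathcal M_L$, and change coordinates affinely so that $m=0$ and $V=I$ at this point. The linear part of this change and its inverse are bounded. Hence the preceding estimates, including Proposition 2.1, remain valid, and it suffices to prove the theorem in the new coordinates. In these coordinates $\Gamma_v=\kappa_3[v]$.

**Part (i).** By (6.2), $\dot V=2A+\dot U$, where $\dot U=\kappa_3[b]+\kappa_4[A]$. Lemma 6.1 and the bound on $F^{-1}$ show that $|\Gamma_v|\le C$, and that $\dot\tau\mapsto\dot Uw$ has Hilbert–Schmidt norm at most $C|w|$.

The derivative of a cumulant is its joint cumulant with the score. Expanding the quadratic part of the score gives

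$$
\dot\kappa_3[v]=\kappa_4[b,v]+\kappa_5[A,v]+2\big(\kappa_3[Av]+A\Gamma_v+\Gamma_vA\big).
$$

On differentiating also the three factors $V^{-1}$ in $\Gamma_v$, we obtain

$$
\dot\Gamma_v=\kappa_4[b,v]+\kappa_5[A,v]-\kappa_3[\dot Uv]-\dot U\Gamma_v-\Gamma_v\dot U .
$$

Each term is a linear map of $\dot\tau$ with bounded Hilbert–Schmidt norm. For the last two terms, apply the bound on $\dot\tau\mapsto\dot Uw$ to the columns of $\Gamma_v$ and sum the squares.

**Part (ii).** From now on, a dot denotes differentiation in the direction $\dot\tau=(0,vv')$, and $f$ is the corresponding centered score. Then $\operatorname{Var}f\le C$. Lemma 6.1 gives $|\dot\kappa_3|+|\dot\kappa_4|\le C$, and (6.2) gives $|\dot U|\le C$.

*Step 1: reduction to $\dot\kappa_4$.* Let $h(\tau)$ be the entropy of $p_{\theta,K}$. Then $\nabla h=(Km-\theta,\ K/2)$, and (6.2) gives

$$
\nabla^2h=-F^{-1}+K\oplus0.\tag{6.6}
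$$

Hence $\nabla^2(h-\frac12\log\det V)=F_0^{-1}-F^{-1}+U\oplus0$. The derivative of $h-\frac12\log\det V$ in the direction $(0,vv')$ is $\frac12v'Uv$. Therefore

$$
\tfrac12\nabla^2(v'Uv)=\big(F^{-1}\dot F_0F^{-1}-F_0^{-1}\dot F_0F_0^{-1}\big)+F^{-1}\dot{\mathcal K}F^{-1}+\dot U\oplus0 .
$$

We use the identity $F^{-1}-F_0^{-1}=-F^{-1}\mathcal KF_0^{-1}$. The range of $\dot F_0$ is spanned by $(v,0)$ and the vectors $(0,vw'+wv')$. By the bounds on $\kappa_3[v]$ and $\kappa_4[v]$, the restriction of $\mathcal K$ to this range has bounded Hilbert–Schmidt norm. So the term in parentheses has rank $O(d)$ and bounded Hilbert–Schmidt norm, and its trace norm is $O(\sqrt d)$. The same holds for $\dot U\oplus0$ and for the blocks of $\dot{\mathcal K}$ containing $\dot\kappa_3$.

In the middle term, replacing $F$ by $F_0$ changes the operator by at most $C|\mathcal K|\,|\dot{\mathcal K}|\le C\sqrt d$ in trace norm. Since $F_0=I\oplus2I$, we conclude that

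$$
\|\nabla^2(v'Uv)-0\oplus\tfrac12\dot\kappa_4\|_1\le C\sqrt d.\tag{6.7}
$$

*Step 2: two consequences of Proposition 2.1.* We argue along an arbitrary sequence of points $\tau$ and vectors $v$ with $d\to\infty$. Call a sequence of symmetric matrices $A$ *diffuse* if $|A|=O(1)$ and $\|A\|\to0$.

Put $GA=\mathcal G(q_A)$. This operator is a Schur complement of $F$, so $cI\preceq G\preceq CI$. Since $N(q_A)=2\|A\|_4$, Proposition 2.1 shows that $G$ preserves diffuse sequences. So does $G^{-1}$, which is a uniform limit of polynomials in $G$.

Now $f=q^\perp_{G^{-1}(vv')}$, and hence $\mathrm E[fg]=v'\,G^{-1}(\mathcal G(g))\,v$. Also $|\mathcal G(g)|^2\le C\operatorname{Var}g$. Thus, for polynomials $g$,

$$
\operatorname{Var}g=O(1),\ \ N(g)\to0\quad\Longrightarrow\quad\mathrm E[fg]\to0.\tag{6.8}
$$

We claim next that, for diffuse $A$,

$$
\dot\kappa_4[A,A]=\langle\Gamma_v,A\rangle^2+o(1).\tag{6.9}
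$$

Write $q_A-\mathrm Eq_A=\ell+q_A^\perp$, where $\ell(x)=\kappa_3[A]'x$, and put $u=2\ell+q_A^\perp$. Differentiating $\kappa_4[A,A]=\operatorname{Var}q_A-2\operatorname{tr}(AVAV)$ gives

$$
\dot\kappa_4[A,A]=\mathrm E[f\ell^2]+\mathrm E[f\,q_A^\perp u]-4|Av|^2 .
$$

The first term is $(v'\kappa_3[A])^2=\langle\Gamma_v,A\rangle^2$, and the last tends to zero.

For the middle term, tilt the density by $e^{su}$. For $|s|\le c$ the tilted distribution belongs, in the original coordinates, to $\mathcal M_{2L}$. Marking its quantities by a subscript $s$, define

$$
k(s)=\operatorname{Cov}_s(f,q_A^\perp)-\operatorname{Cov}_s(f,X)\,V_s^{-1}\operatorname{Cov}_s(X,q_A^\perp)=v'(G^{-1}G_sA)\,v .
$$

The last expression shows that $\sup_{|s|\le c}|k(s)|\to0$. The first shows that $|k''|\le C$, because derivatives in $s$ are joint cumulants of quadratics with bounded coefficients. Hence $k'(0)\to0$. Both $f$ and $q_A^\perp$ are uncorrelated with $X$ at $s=0$, so $k'(0)=\mathrm E[fq_A^\perp u]$. This proves (6.9).

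*Step 3: a tensor decomposition.* By (6.7) and duality, it suffices to prove

$$
\operatorname{tr}(\dot\kappa_4Q)=2\operatorname{tr}\big((\Gamma_v\otimes\Gamma_v)Q\big)+o(1)\tag{6.10}
$$

for self-adjoint operators $Q$ on symmetric matrices with $\|Q\|\le1/d$.

Regard $Q$ as a tensor $Q_{ijkl}$, symmetric in $(i,j)$, in $(k,l)$, and under exchange of the two pairs. Then $|Q|\le1$ and $|Q[w]|\le d^{-1/2}|w|$. A *flattening* of a tensor is the matrix obtained by splitting its indices into two non-empty groups. The flattening $(ik\,|\,jl)$ of $Q$ is self-adjoint and commutes with transposition. Hence

$$
Q_{ijkl}=\sum_r\gamma_r(A_r)_{ik}(A_r)_{jl},\qquad\sum_r\gamma_r^2\le1,
$$

where the $A_r$ are orthonormal and each is symmetric or antisymmetric. Moreover $|\gamma_r|\,|A_r'w|\le|Q[w]|$, so $|\gamma_r|\,\|A_r\|\le d^{-1/2}$.

Fix $\eta>0$. Let $Q^1$ be the sum of the terms with $|\gamma_r|>\eta$. There are at most $\eta^{-2}$ of them, and each has $\|A_r\|\le\eta^{-1}d^{-1/2}$. Put $Q^2_{ijkl}=Q^1_{ijlk}$ and $Q^0=Q-Q^1-Q^2$.

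All flattenings of $Q^1$ other than $(ik\,|\,jl)$ have norm $o(1)$. The same is true of all flattenings of $Q^2$ other than $(il\,|\,jk)$, and of all flattenings of $Q$ other than these two. Consequently every flattening of $Q^0$ has norm at most $\eta+o(1)$. This also holds for the symmetrization $T$ of $Q^0$, and $|T|\le3$.

By Lemma 6.1, $\langle\dot\kappa_4,Q^0\rangle=\mathrm E[fa_T]$ and $\operatorname{Var}a_T\le C$. Apply Lemma 6.2 first to $\nabla^2a_T=12\,T[xx'-I]$, and then to the $d\times d^2$ flattening of $T[x]$. This gives

$$
N(a_T)^4\le C\big(\|T_{(i|jkl)}\|_4^4+\|T_{(ij|kl)}\|_4^4\big)\le C\eta^2+o(1).
$$

By (6.8), $\limsup|\langle\dot\kappa_4,Q^0\rangle|$ tends to zero with $\eta$.

Antisymmetric matrices are annihilated by $\dot\kappa_4$ and are orthogonal to $\Gamma_v$. So (6.9) gives

$$
\langle\dot\kappa_4,Q^1+Q^2\rangle=2\sum_{|\gamma_r|>\eta}\gamma_r\langle\Gamma_v,A_r\rangle^2+o(1)=2\operatorname{tr}\big((\Gamma_v\otimes\Gamma_v)Q\big)+O(\eta)+o(1).
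$$

Letting $\eta\to0$ proves (6.10). ∎

### 6.4 Proof of Theorem 3.1

We may assume that $c_0\le1/M$. Put $L=\max(L_0,2/c_0)$ and $r_0=r_0(L)$. With $\bar\tau=\mathbb E\hat\tau$, define

$$
\tau(s)=(m(s),V(s))=\bar\tau+s(\hat\tau-\bar\tau)\in\mathcal C_{L_0},\qquad0\le s\le1 .
$$

We show that, for large $n$,

$$
\mathbb P(\tau(s)\in\mathcal M_L)\ge\tfrac12\tag{6.11}
$$

for all $s\in[0,1]$. This holds at $s=0$ by Lemmas 6.4 and 6.5.

Suppose that it holds for all $s\le s_0$, and let $s_1=\min\{1,\ s_0+r_0/(4\operatorname{diam}\mathcal C_{L_0})\}$. The distance from $\tau(s)$ to $\mathcal M_L$ is a $Cn^{-1/2}$-Lipschitz function of $Z$. For $s\le s_0$ it has median zero, so by Gaussian concentration it exceeds $r_0/4$ with probability at most $e^{-cn}$. Hence

$$
\mathbb P\big(\operatorname{dist}(\tau(s),\mathcal M_L)>r_0/2\big)\le e^{-cn},\qquad s\le s_1.\tag{6.12}
$$

All estimates below are uniform in $s\le s_1$, in $s_1$, and in the unit vector $v$.

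Choose a smooth cutoff $\zeta$ that equals one on the $r_0/2$-neighborhood of $\mathcal M_L$ and is supported in its $r_0$-neighborhood. By mollification, its first two derivatives can be bounded by a power of $n$. Inside expectations we multiply $U$ and $\Gamma_v$ by $\zeta$, without changing notation. By Lemma 6.4 they are then defined everywhere. By (6.12), the cutoff contributes only errors of order $n^Ce^{-cn}$.

*Fluctuations.* Theorem 2.2(i) gives $\sum_a(\partial U(\tau(s))/\partial Z_a)^2\preceq(C/n)I$ off the event in (6.12). Lemma 6.2 and the Gaussian Poincaré inequality therefore yield

$$
\mathbb E\|U(\tau(s))-\mathbb EU(\tau(s))\|_4^4\le C/n,\qquad\mathbb E|\Gamma_v(\tau(s))-\bar\Gamma|^2\le C/n,\tag{6.13}
$$

where $\bar\Gamma=\mathbb E\Gamma_v(\tau(s))$.

*Bias.* Gaussian integration by parts [10, 18] provides a random operator $Q$ with $\|Q\|\le\operatorname{Lip}(\hat\tau)^2\le C/n$ such that

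$$
\mathbb E\langle\hat\tau-\bar\tau,g(\hat\tau)\rangle=\mathbb E\operatorname{tr}(\nabla g(\hat\tau)Q)
$$

for every smooth vector field $g$. In particular, $\mathbb EQ=\operatorname{Cov}(\hat\tau)$ and $|Q|\le C$. By Theorem 2.2(ii) and then (6.13),

$$
\frac{\mathrm d}{\mathrm ds}\,\mathbb E\,v'U(\tau(s))v=s\,\mathbb E\operatorname{tr}\big(\nabla^2(v'Uv)(\tau(s))\,Q\big)=s\,\mathbb E\operatorname{tr}\Big[\big(\bar\Gamma(\hat S-\mathbb E\hat S)\big)^2\Big]+o(1).
$$

We have $\mathbb E|\bar\Gamma(S_\circ-\Lambda)|^2\le C$ and $\mathbb E|\bar\Gamma(\bar x-\nu)(\bar x-\nu)'|^2\le C/n$. So we may replace $\hat S-\mathbb E\hat S$ by $S_\circ-\Lambda$, at a cost $o(1)$. By independence of the observations,

$$
\mathbb E\operatorname{tr}\Big[\big(\bar\Gamma(S_\circ-\Lambda)\big)^2\Big]=\frac1n\Big\{\mathbb E\big[\big((x_1-\nu)'\bar\Gamma(x_1-\nu)\big)^2\big]-\operatorname{tr}(\bar\Gamma\Lambda\bar\Gamma\Lambda)\Big\}=\frac{\langle\bar\Gamma,\Lambda\rangle^2}n+O(1/n).
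$$

The matrix $\bar\Gamma$ is linear in $v$. Hence $\langle\bar\Gamma,\Lambda\rangle=v'w_s$ for a non-random vector $w_s$ with $|w_s|\le C\sqrt d$. Put

$$
R(s)=\frac1n\int_0^su\,w_uw_u'\,\mathrm du .
$$

Then $R(s)\succeq0$ and $\operatorname{tr}R(s)\le C$. Also $\|U(\bar\tau)+B\|\to0$. Integrating in $s$ and using (6.13), we find that $\tau(s)\in\mathcal M$ with probability at least $1-e^{-cn}$, and

$$
\|K(\tau(s))-V(s)^{-1}+B-R(s)\|\to0\quad\text{in probability.}\tag{6.14}
$$

*Closing the induction.* We have $\Lambda\preceq(B+c_0I)^{-1}$. By hypothesis, $S\preceq(B+c_0I)^{-1}$ with probability tending to one. Convexity then gives $V(s)\preceq(B+c_0I)^{-1}+o(1)I$. Since $R(s)\succeq0$, (6.14) shows that with probability tending to one,

$$
\tfrac12c_0I\preceq K(\tau(s))\preceq V(s)^{-1}\preceq L_0I .
$$

Thus (6.11) holds for $s\le s_1$, once $n$ exceeds a bound that does not depend on $s_0$. After finitely many steps we reach $s_1=1$. The theorem follows from (6.12) and (6.14), with $R=R(1)$. ∎

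### 6.5 Proof of Theorem 3.2

Let $J_0=h(\tau_0)-\frac12\log\det\Lambda$, where $h$ is the entropy. We first show that existence of the estimator forces $h(\bar x,S)-\frac12\log\det S\le J_0+o_P(n)$. We then contradict this bound by means of a penalized entropy.

Realize $Z$ as the value at time one of a Brownian motion with filtration $(\mathcal F_t)$. Let $\tilde\tau$ be any $Cn^{-1/2}$-Lipschitz function of $Z$ with values in $\mathcal C_{2L_0}$. The martingale $\mathbb E[\tilde\tau\mid\mathcal F_t]$ stays in that convex set. By the Clark–Ocone formula its quadratic variation is $Q_t\,\mathrm dt$, where

$$
0\preceq Q_t\preceq(C/n)I,\qquad\text{and hence}\qquad|Q_t|\le C.\tag{6.15}
$$

We also need a bound on $\beta=\theta-Km$. Integrating $\partial_ip_{\theta,K}$ over $D$ shows that $\beta_i=0$ for $i\notin\mathcal I$, and that $-\beta_i$ is the marginal density of $X_i$ at zero for $i\in\mathcal I$. The marginals are log-concave, so

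$$
|\beta|\le C\sqrt d\quad\text{whenever the covariance matrix is at least }cI.\tag{6.16}
$$

*Step 1: an upper bound for the fitted entropy.* In this step, translate so that $\nu=0$. Let $V_t=\mathbb E[\hat S\mid\mathcal F_t]$, and let $\varphi_V$ be the $N_d(0,V)$ density. Define the Hermite tensor

$$
H_V(y)=\nabla_z^4\exp(z'y-\tfrac12z'Vz)\big|_{z=0}.
$$

Let $T_t$ be the symmetrization of $\frac18(V_t^{-1})^{\otimes4}Q_t$, where $Q_t\,\mathrm dt$ is the quadratic variation of $V_t$. Then $|T_t|\le C$. By Itô's formula and the heat equation $\nabla_V\varphi_V=\frac12\nabla_y^2\varphi_V$, the variable

$$
\mathcal Z(y)=\frac{\varphi_{V_1}(y)}{\varphi_{V_0}(y)}\exp\Big(-\int_0^1\langle T_t,H_{V_t}(y)\rangle\,\mathrm dt\Big)
$$

is the terminal value of a positive local martingale starting at one. Let $p_0$ be the true density. Then $\mathbb E\int\mathcal Zp_0\le1$, so $\log\int\mathcal Zp_0\le\sqrt n$ with probability tending to one.

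Work on this event, and suppose also that $\hat\tau=(\bar x,S)$ and that the fitted density $\hat p$ exists. The Gibbs variational inequality gives

$$
\operatorname{KL}(\hat p\,\|\,p_0)\ge\int\hat p\log\mathcal Z-\sqrt n.\tag{6.17}
$$

Put $\Delta_t=V_1-V_t$. The tensor $\int\hat p\,H_{V_t}$ is the symmetrization of

$$
\kappa_4+4\,\kappa_3\otimes\bar x+3\,\Delta_t\otimes\Delta_t+6\,\Delta_t\otimes\bar x^{\otimes2}+\bar x^{\otimes4},
$$

where the cumulants are those of $\hat p$. This density is log-concave with covariance matrix $S\preceq L_0I$. By [15] and Lemma 6.1, $|\kappa_3|+|\kappa_4|\le C\sqrt d\log^2d$. Since $|\bar x|\le C$ and $|\Delta_t|\le C\sqrt d$, every term except the third has norm $o(n)$.

Given $\mathcal F_t$, the matrix $\Delta_t$ is centered and has covariance operator at most $(C/n)I$. Hence

$$
\mathbb E|\langle T_t,\Delta_t\otimes\Delta_t\rangle|\le C\sqrt d\;\mathbb E|T_t[\Delta_t]|\le C .
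$$

It follows that

$$
\int\hat p\log\mathcal Z=\int\hat p\log\frac{\varphi_{V_1}}{\varphi_{V_0}}+o_P(n)=\tfrac12\log\det\Lambda-\tfrac12\log\det S+o_P(n).
$$

On the other hand, with $\beta_0$ the true value of $\beta$,

$$
\operatorname{KL}(\hat p\,\|\,p_0)=h(\tau_0)-h(\bar x,S)-\beta_0'\bar x+\tfrac12\operatorname{tr}\big(\Sigma^{-1}(S_\circ-\Lambda)\big).
$$

The last two terms are $O_P(1)$. Thus (6.17) shows that, on the event of existence,

$$
h(\bar x,S)-\tfrac12\log\det S\le J_0+o_P(n).\tag{6.18}
$$

*Step 2: a penalized entropy.* For $0<\delta<1/2$ and $(m,V)\in\mathcal C_{2L_0}$, define

$$
h_\delta(m,V)=\min_{\beta,\ K\succ0}\Big\{\log\int_De^{\beta'(x-m)-\frac12(x-m)'K(x-m)}\,\mathrm dx+\tfrac12\operatorname{tr}KV-\tfrac\delta2\log\det K\Big\}.
$$

Restrict the integral to a small ball near $m$, displaced in the direction of $\beta$, and apply Jensen's inequality. This shows that the first two terms grow at least linearly in $|\beta|+\operatorname{tr}K$. The minimum is therefore attained. By strict convexity the minimizer is unique, and it is smooth in $(m,V)$.

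The corresponding density has mean $m$ and covariance matrix $V^\delta=V-\delta K^{-1}$. Since $0\preceq V^\delta\preceq K^{-1}$, we have

$$
\delta V^{-1}\preceq K\preceq(1+\delta)V^{-1}.
$$

Thus Lemma 6.3 applies with constants independent of $\delta$, and Lemma 6.1 gives $|\mathcal K|\le C_\delta\sqrt d$. As in (6.6),

$$
\nabla h_\delta=(-\beta,\ K/2),\qquad\nabla^2h_\delta=-\big(F+0\oplus2\delta\,K^{-1}\otimes K^{-1}\big)^{-1}+K\oplus0 .
$$

Put $J=h_\delta-\frac{1+\delta}2\log\det V$. By Lemma 6.3 and (6.16), $\|\nabla^2J\|\le C$ and $|\nabla J|\le C\sqrt d$, uniformly in $\delta$.

In the Hessian, replace $F$ by $F_0=V^\delta\oplus2(V^\delta\otimes V^\delta)$ and discard the $d\times d$ block belonging to $m$. The change has Hilbert–Schmidt norm at most $C_\delta\sqrt d$. What remains of $\nabla^2J$ is positive semidefinite, because

$$
(1+\delta)\big(V^\delta\otimes V^\delta+\delta\,K^{-1}\otimes K^{-1}\big)-V\otimes V=\delta\,(K^{-1}-V^\delta)\otimes(K^{-1}-V^\delta)\succeq0 .
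$$

Itô's formula and (6.15) now give, for every $\tilde\tau$ as above,

$$
\mathbb EJ(\tilde\tau)\ge J(\mathbb E\tilde\tau)-C_\delta\sqrt n.\tag{6.19}
$$

*Step 3: the contradiction.* Let $\Xi$ be the positive part of $B-\hat S^{-1}$. It is a $Cn^{-1/2}$-Lipschitz function of $Z$, and $\|\Xi\|\le C$. By hypothesis, $\mathbb E|\Xi|^2\ge cn$. For small $s>0$, apply (6.19) to $\tilde\tau=(\hat m,\hat S-s\Xi)$.

At the point $(\nu,\Lambda+\delta\Sigma)$, the minimizer defining $h_\delta$ is the true parameter. There $J=J_0+O(\delta n)$ and $\|\nabla_VJ+B/2\|\le C\delta$. Taylor's formula gives, for small $\delta$,

$$
J(\mathbb E\tilde\tau)\ge J_0+\tfrac s2\,\mathbb E\langle B,\Xi\rangle-C(s^2+\delta)n-o(n).
$$

Since $h_\delta$ is increasing in $V$, we also have

$$
J(\hat\tau)\ge J(\tilde\tau)-\tfrac s2\langle\hat S^{-1},\Xi\rangle-C(s^2+\delta)n .
$$

Now $\langle B-\hat S^{-1},\Xi\rangle=|\Xi|^2$. Fixing $s$ small, we obtain

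$$
\mathbb EJ(\hat\tau)\ge J_0+(c_2-C\delta)n-o(n),\tag{6.20}
$$

where $c_2>0$ and $C$ do not depend on $\delta$. Moreover, $J(\hat\tau)$ is a $C$-Lipschitz function of $Z$, so its variance is bounded.

If the estimator exists and $\hat\tau=(\bar x,S)$, use the density proportional to $\hat p(x)e^{-\delta|x-\bar x|^2/2}$ in the definition of $h_\delta$. This gives

$$
h_\delta(\bar x,S)\le h(\bar x,S)+\tfrac\delta2\operatorname{tr}S+\tfrac{\delta d}2\log(1/\delta).
$$

By (6.18), on the event of existence we have $J(\hat\tau)\le J_0+C\delta\log(1/\delta)\,n+o_P(n)$. For small fixed $\delta$, (6.20) shows that this event has probability tending to zero. ∎

### 6.6 Proofs of Theorem 3.3 and Corollary 4.1

*Proof of Theorem 3.3.* The vectors $y_j=B^{1/2}(x_j-\nu)$ are independent and centered, and their covariance matrix has eigenvalues $t_1,\dots,t_d$. Their centered quadratic forms $y'Ay-\mathbb Ey'Ay$ have $L^p$ norm at most $C_p|A|$ for every $p$. Put $\Omega=n^{-1}\sum_jy_jy_j'=B^{1/2}S_\circ B^{1/2}$. We use three results from random matrix theory.

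- The empirical spectral distribution of $\Omega$ converges to the Marchenko–Pastur law with ratio $1/\alpha$ and population spectrum $\rho$ [4].
- The right endpoint of the support of that law is $\inf_{r>t_+}z(r)$, where $z(r)=r+\alpha^{-1}\int rt\,(r-t)^{-1}\,\mathrm d\rho(t)$ [20].
- Under the stated concentration of quadratic forms, for each $\varepsilon>0$ and with probability tending to one, $\|\Omega\|$ is at most $\varepsilon$ above the right endpoint of the law with ratio $d/n$ and population spectrum $d^{-1}\sum_i\delta_{t_i}$ [21].

The matrix $B^{1/2}SB^{1/2}$ is obtained from $\Omega$ by subtracting a positive semidefinite matrix of rank at most one. It has the same eigenvalues as $S^{1/2}BS^{1/2}$.

(i) Let $\alpha<\alpha_*$. Then $\int t\,\mathrm d\rho>0$. We have $z(r)\ge r+(\alpha_*/\alpha)(1-r)$ for $t_+<r<1$, and $z(r)\ge r+\alpha^{-1}\int t\,\mathrm d\rho$ for all $r>t_+$. Hence $\inf z>1$. With probability tending to one, $S^{1/2}BS^{1/2}$ therefore has at least $cd$ eigenvalues above $1+c$, and $\|S\|\le C$. On a subspace of dimension at least $cd$ we then have $w'(S^{-1}-B)w\le-c|w|^2$. So Theorem 3.2 applies.

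(ii) Let $\alpha>\alpha_*$. Then $z(r)<1$ for some $r\in(t_+,1)$. Since $t_1\to t_+$, the finite-sample version of $z(r)$ converges to $z(r)$. Hence $\|\Omega\|\le1-c$ with probability tending to one. This gives $S^{-1}-B\succeq cS^{-1}$, and Theorem 3.1 applies. ∎

*Proof of Corollary 4.1.* Truncation does not alter the conditional normal distribution of the untruncated coordinates given the truncated ones. By block inversion, $B=(\Lambda_{\mathcal{II}}^{-1}-\Sigma_{\mathcal{II}}^{-1})\oplus0$. The truncated coordinates are independent, with variances $(1-t)\Sigma_{ii}$. Hence $\rho=p\,\delta_t+(1-p)\,\delta_0$ and $t_1=t_+=t$. The infimum defining $\alpha_*$ is attained at $r=\sqrt t$, which gives the stated value. ∎
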